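\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Waiting for the Channel: An Elementary Proof that the Finite State
Channel Capacity Is Not Banach-Mazur Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche, Schaefer, and Poor proved that the capacity of finite state channels
(FSCs) is not a Banach-Mazur computable function of the channel parameters
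as soon as there are at least two inputs, two outputs, and two states. This
paper proves their theorem, for all these alphabets, directly from the
definition of capacity. The proof uses a channel that is silent until it
switches on, which happens with probability $\lambda$ per use, and is
noiseless afterwards. Its capacity is zero for $\lambda=0$ and maximal for
$\lambda>0$. No coding theorem and no information measure is needed. The
only result taken from elsewhere is the undecidability of the halting
problem. For the same alphabets and a given initial state, this channel and
its mirror image further show that every Banach-Mazur computable lower bound
on the capacity is trivial at one explicit channel, and every such upper
bound at another. They also show that, for channels specified by computable
real numbers, no Banach-Mazur computable approximation has a smaller
worst-case error than the best constant.
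\end{abstract}

\section{Introduction}
\label{sec:intro}

A finite state channel (FSC) remembers its past through a state that takes
finitely many values \cite{Gallager}. With a single state the channel is
memoryless, and its capacity can be computed to any precision. Boche,
Schaefer, and Poor \cite{BSP,BSP-ITW} showed that a second state already
destroys this. Whenever the input, output, and state sets satisfy
$|\sX|,|\sY|,|\sS|\geq2$, the capacity is not \emph{Banach-Mazur computable}
\cite[Theorem~19]{BSP}. That is, there is a computable sequence of channels
whose capacities do not form a computable sequence.

Their proof considers a channel that moves back and forth, with probability
$\lambda$, between a noiseless state and a binary symmetric state. It
compares the capacities for the two initial states. For $\lambda=0$ these
differ, by Shannon's formula for the binary symmetric channel. For
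$\lambda>0$ they agree, by the capacity theorem for indecomposable FSCs
\cite{BBT,Gallager}. An undecidable set is then encoded in $\lambda$, and
the construction is finally extended to larger alphabets. The encoding step
can be replaced by the theorem that Banach-Mazur computable functions are
continuous, cf.\ \cite[Section~5]{BSP}, but this shorter route still rests
on the two capacity theorems. Grigorescu, Boche, Schaefer, and Poor
\cite{GBSP} use the same comparison of initial states for the feedback
capacity of unifilar FSCs.

Earlier, Elkouss and P\'erez-Garc\'ia \cite{EPG} had proved
non-computability for FSCs with $10$ inputs and $62$ states, using
undecidability results for probabilistic automata. Their result holds even
for exactly specified rational parameters. In this respect it is stronger
than \cite{BSP} and than the results below.

In this paper we remove the capacity theorems from the proof. We use a
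channel that starts in a silent state and leaves it, with probability
$\lambda$ per use, for a noiseless state in which it stays forever. If
$\lambda=0$, nothing can be sent. If $\lambda>0$, the transmitter waits for
about $\sqrt n$ of its $n$ channel uses and then sends the message uncoded.
The capacity itself thus reveals whether $\lambda$ is zero. Only one initial
state is involved, and all alphabets are treated at once.

The ingredients have precedents. Encoding an undecidable set in the
vanishing of a real parameter is standard in computable analysis
\cite[Chapter~0]{PR} and is also the mechanism of \cite{BSP}. A state that
selects between a noiseless and a useless channel appears in \cite{EPG}.
Agarwal \cite[Appendix~A]{Agarwal} outlines a reduction from probabilistic
automata in which the transmitter waits for an absorbing good state, for a
different notion of capacity and with partial state information. The closest
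channel we know is the delayed-activation channel of Majumdar
\cite[Section~IV]{Majumdar}. It outputs zeros while a counter runs and is
noiseless afterwards, so its number of states grows with the delay. Our
contribution is the observation that a geometrically distributed delay needs
only two states and yields the full theorem of \cite{BSP}.

Sections~\ref{sec:comp} and~\ref{sec:fsc} contain the definitions, and the
entire proof is in Section~\ref{sec:main}. The remainder treats
consequences, always for $|\sX|,|\sY|,|\sS|\geq2$ and a given initial state.
It was shown in \cite{BSP} that computable achievability and converse bounds
cannot both become tight, and it was left open which of them fails.
Section~\ref{sec:bounds} shows that both fail, and it determines the
smallest worst-case error of a Banach-Mazur computable approximation.
Section~\ref{sec:opt} rules out suprema and infima of continuous functions
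as capacity formulas. Section~\ref{sec:disc} answers the two questions on
capacity thresholds posed in \cite[Section~6]{BSP}, for parameters given as
computable real numbers.\footnote{\emph{Notation:} $\N=\{0,1,2,\dots\}$,
logarithms are to base $2$, and $x^n=(x_1,\dots,x_n)$. An alphabet of size
$d$ is identified with $\{0,\dots,d-1\}$.}

\section{Computability Framework}
\label{sec:comp}

We recall the standard notions, cf.\ \cite{PR}. A sequence
$\{z_j\}_{j\in\N}$ of real numbers is \emph{computable} if some Turing
machine, on input $(j,l)\in\N^2$, returns a rational number $r_{j,l}$ with
$|z_j-r_{j,l}|<2^{-l}$. A real number is computable if the corresponding
constant sequence is, and $\R_c$ denotes the set of these numbers. For
vectors, both notions are understood componentwise.

\begin{definition}
Let $\mathcal D\subset\R_c^d$. A function $F:\mathcal D\to\R$ is
\emph{Banach-Mazur computable} if $\{F(z_j)\}_{j\in\N}$ is computable for
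every computable sequence $\{z_j\}_{j\in\N}$ in $\mathcal D$.
\end{definition}

Any function that an algorithm can evaluate to arbitrary precision from a
program for its argument has this property. Disproving it therefore excludes
all such algorithms.

The one external fact we use is the undecidability of the halting problem,
in the following form \cite{Soare}: \emph{there is a total recursive
function $a:\N\to\N$ whose range $\sA=a(\N)$ is not recursive}, i.e., no
algorithm decides whether a given $j$ belongs to $\sA$. We fix $a$ and $\sA$
throughout.

\section{Finite State Channels}
\label{sec:fsc}

\subsection{Basic Definitions}

We use the model of \cite{BSP}. Let $\sX$, $\sY$, and $\sS$ be finite sets
and put
\[
 k=\min\{|\sX|,|\sY|\}.
\]
An FSC $\{p,q,s_0\}$ consists of an output law $p(y_i|x_i,s_{i-1})$, a state
law $q(s_i|x_i,s_{i-1})$, and an initial state $s_0\in\sS$. It maps
$x^n\in\sX^n$ to $y^n\in\sY^n$ with probability
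\[
 p^n(y^n|x^n,s_0)=\sum_{s_1,\dots,s_n\in\sS}\ \prod_{i=1}^n
 p(y_i|x_i,s_{i-1})\,q(s_i|x_i,s_{i-1}).
\]
We write $\sP$ and $\sQ$ for the sets of output and state laws, and $\sP_c$
and $\sQ_c$ for the subsets with entries in $\R_c$.

\begin{definition}
An \emph{$(n,M)$-code} for $\{p,q,s_0\}$ is a pair of maps
$f:\{1,\dots,M\}\to\sX^n$ and $\varphi:\sY^n\to\{1,\dots,M\}$, which may
depend on $s_0$. Its average error probability is
\[
 \bar e=\frac1M\sum_{m=1}^M\ \sum_{y^n:\,\varphi(y^n)\neq m}
 p^n(y^n|f(m),s_0).
\]
\end{definition}

\begin{definition}
\label{def:cap}
A rate $R>0$ is \emph{achievable} if for each $\tau>0$ there are
$(n,M_n)$-codes with $\bar e\to0$ and $\frac1n\log M_n>R-\tau$ for all large
$n$. The \emph{capacity} $C(\{p,q,s_0\})$ is the supremum of the achievable
rates, and it is zero if there are none.
\end{definition}

In particular, a positive capacity requires codes with $M\to\infty$ and
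$\bar e\to0$.

\subsection{Main Problem Formulation}

Let the alphabets and the initial state be fixed. The main theorem of
\cite{BSP} gives a negative answer to the following question.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 1:} Do the capacities of a computable sequence of FSCs always
form a computable sequence?
\end{tcolorbox}

\noindent One may then ask for less.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 2:} How well can Banach-Mazur computable functions bound the
capacity from below, bound it from above, or approximate it?
\end{tcolorbox}

\section{Computability Analysis of the FSC Capacity}

\subsection{Non-Banach-Mazur Computability}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~19]{BSP}}]
\label{the:main}
Let $|\sX|,|\sY|,|\sS|\geq2$. For every $s_0\in\sS$, the function
$C(\{\cdot,\cdot,s_0\}):\sP_c\times\sQ_c\to\R$ is not Banach-Mazur
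computable. Hence neither is $C:\sP_c\times\sQ_c\times\sS\to\R$.
\end{theorem}

\begin{proof}
Label the states so that $s_0=0$. For $\lambda\in[0,1]$, let $q_\lambda$
move state $0$ to state $1$ with probability $\lambda$, regardless of the
input, and leave the state unchanged in all other cases. Let $p^+$ be the
deterministic output law
\begin{equation}
\label{eq:output}
 y_i=\begin{cases}
 0 & \text{if } s_{i-1}=0,\\
 \min\{x_i,k-1\} & \text{if } s_{i-1}\neq0,
 \end{cases}
\end{equation}
and put $W^+_\lambda=\{p^+,q_\lambda,0\}$.

If $\lambda=0$, the output is always $(0,\dots,0)$. Every code then has
$\bar e=1-1/M$, so $C(W_0^+)=0$.

If $\lambda>0$, send $t=\lfloor\sqrt n\rfloor$ zeros followed by the
message, written as a word in $\{0,\dots,k-1\}^{n-t}$. The last $n-t$
outputs equal this word unless $s_t=0$. Thus $\bar e\leq(1-\lambda)^t\to0$,
while the rate $(1-t/n)\log k$ tends to $\log k$. Hence
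$C(W^+_\lambda)\geq\log k\geq1$.

Now define
\begin{equation}
\label{eq:lambda}
 \lambda_j=\sum_{i\in\N:\,a(i)=j}2^{-i-1}\in[0,1],\qquad j\in\N.
\end{equation}
The terms with $i\leq l$ give $\lambda_j$ to within $2^{-l-1}$. So
$\{\lambda_j\}_{j\in\N}$ is computable, and so is the sequence of channels
$\{W^+_{\lambda_j}\}_{j\in\N}$, whose entries are $0$, $1$, $\lambda_j$, and
$1-\lambda_j$. Since $\lambda_j>0$ exactly when $j\in\sA$,
\[
 C(W^+_{\lambda_j})\geq1\quad\text{for }j\in\sA,
 \qquad
 C(W^+_{\lambda_j})=0\quad\text{for }j\notin\sA.
\]
If these capacities formed a computable sequence, we could compute from $j$
a rational $r$ with $|r-C(W^+_{\lambda_j})|<\frac12$. Testing whether
$r>\frac12$ would then decide whether $j\in\sA$, which is impossible.
\end{proof}

\begin{remark}
The state law $q_\lambda$ ignores the input. The proof therefore also covers
the subclass of finite fading channels considered in \cite{BSP}.
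\end{remark}

\begin{remark}
\label{rem:worst}
The proof is unchanged if Definition~\ref{def:cap} is modified to demand a
small error for all initial states at once. For $\lambda=0$, state $0$ still
forces capacity zero. For $\lambda>0$, the code above makes no error when
the channel starts in any other state.
\end{remark}

\begin{remark}
The proof also applies to the feedback capacity, since feedback does not
help when the output is constant. The channel can moreover be made unifilar,
i.e., with $s_i$ a function of $(s_{i-1},x_i,y_i)$. In state $0$, let the
output be $1$ with probability $\lambda$ and $0$ otherwise, and move to
state $1$ exactly when the output is nonzero. Leave the other states as they
are. Both capacity estimates hold verbatim, which proves
\cite[Theorem~3]{GBSP} as well.
\end{remark}

\subsection{Computable Bounds and Non-Approximability}
\label{sec:bounds}

From now on we assume $|\sX|,|\sY|,|\sS|\geq2$, fix the initial state, label
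it $0$, and write $C(p,q)=C(\{p,q,0\})$. To answer Question~2 we also need a
channel that switches off. Let $p^-$ be obtained by exchanging the two cases
in \eqref{eq:output}, so that $y_i=\min\{x_i,k-1\}$ if $s_{i-1}=0$ and
$y_i=0$ otherwise. This resembles the ``panic button'' channel of
\cite[Section~4.6]{Gallager}, with the button pressed by chance.

\begin{lemma}
\label{lem:values}
We have $0\leq C(p,q)\leq\log k$ for all $(p,q)\in\sP\times\sQ$. For
$0<\lambda\leq1$,
\begin{align*}
 C(p^+,q_0)&=0, & C(p^+,q_\lambda)&=\log k,\\
 C(p^-,q_0)&=\log k, & C(p^-,q_\lambda)&=0.
\end{align*}
\end{lemma}

\begin{proof}
Every code satisfies
\[
 M(1-\bar e)=\sum_{y^n}p^n\big(y^n\big|f(\varphi(y^n)),0\big).
\]
This sum is at most $|\sY|^n$, and also at most
$\sum_{x^n}\sum_{y^n}p^n(y^n|x^n,0)=|\sX|^n$. Hence $M(1-\bar e)\leq k^n$,
and no rate above $\log k$ is achievable. Together with the proof of
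Theorem~\ref{the:main}, this gives the values for $p^+$.

The channel $(p^-,q_0)$ conveys $k$ symbols without error at every use, so
its capacity is $\log k$. For $(p^-,q_\lambda)$, the event $s_1=1$ has
probability $\lambda$ for every message. On this event the output is one of
the $k$ words $(y_1,0,\dots,0)$ with $y_1<k$. These words are decoded into
at most $k$ messages, and every other message has error probability at least
$\lambda$. So $\bar e\geq\lambda(1-k/M)$, and the capacity is zero.
\end{proof}

\begin{theorem}
\label{the:bounds}
Let $|\sX|,|\sY|,|\sS|\geq2$, fix the initial state, and let
$F:\sP_c\times\sQ_c\to\R$ be Banach-Mazur computable.
\begin{enumerate}
\item If $F\leq C$ on $\sP_c\times\sQ_c$, then $F(p^-,q_0)\leq0$, although
$C(p^-,q_0)=\log k$.
\item If $F\geq C$ on $\sP_c\times\sQ_c$, then $F(p^+,q_0)\geq\log k$,
although $C(p^+,q_0)=0$.
\item There is a $(p,q)\in\sP_c\times\sQ_c$ with
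$|F(p,q)-C(p,q)|\geq\frac12\log k$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\lambda_j$ from \eqref{eq:lambda}, both sequences
$z_j^\pm=F(p^\pm,q_{\lambda_j})$ are computable. Neither can lie strictly on
one side of some $\theta\in\R_c$ for all $j\in\sA$ and strictly on the other
side for all $j\notin\sA$. Otherwise we could decide $\sA$ by approximating
$z_j^\pm-\theta$ until its sign is certain. By Lemma~\ref{lem:values}, the
failure of any of the three claims yields such a $\theta$.

If the first claim fails, take a rational $\theta$ with
$0<\theta<F(p^-,q_0)$. Then $z_j^-\leq0<\theta$ for $j\in\sA$, and
$z_j^-=F(p^-,q_0)>\theta$ for $j\notin\sA$.

If the second fails, take a rational $\theta$ with
$F(p^+,q_0)<\theta<\log k$. Then $z_j^+\geq\log k>\theta$ for $j\in\sA$, and
$z_j^+=F(p^+,q_0)<\theta$ for $j\notin\sA$.

If the third fails, take $\theta=\frac12\log k$. Then
$|z_j^+-\log k|<\theta$, and hence $z_j^+>\theta$, for $j\in\sA$, while
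$|z_j^+|<\theta$ for $j\notin\sA$.
\end{proof}

The channels in the first two claims do not depend on $F$. Consequently, no
sequence of Banach-Mazur computable lower bounds converges pointwise to $C$,
and neither does any sequence of such upper bounds. The third claim is
sharp, because the constant function $\frac12\log k$ is always within
$\frac12\log k$ of the capacity.

\begin{remark}
Unlike Theorem~\ref{the:main}, the arguments that use $p^-$, here and below,
need the initial state to be given. Under the worst-case definition of
Remark~\ref{rem:worst}, the channel $(p^-,q_0)$ has capacity zero.
\end{remark}

\section{FSC Capacity as an Optimization Problem}
\label{sec:opt}

In \cite[Section~5]{BSP}, finite-letter formulas are excluded by showing
that $C$ is not the maximum of a continuous function over a compact set of
auxiliary parameters. By Lemma~\ref{lem:values}, $C$ is neither lower nor
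upper semicontinuous, so compactness can be dropped.

\begin{theorem}
Let $|\sX|,|\sY|,|\sS|\geq2$ and fix the initial state. There is no family
$\{F_u\}_{u\in\sU}$ of continuous functions $F_u:\sP\times\sQ\to\R$ with
$C=\sup_{u\in\sU}F_u$, and none with $C=\inf_{u\in\sU}F_u$.
\end{theorem}

\begin{proof}
If $C=\sup_uF_u$, then $F_u(p^-,q_\lambda)\leq0$ for all $u$ and all
$\lambda>0$. Letting $\lambda\to0$ gives $F_u(p^-,q_0)\leq0$ for all $u$,
which contradicts $C(p^-,q_0)=\log k$. If $C=\inf_uF_u$, the same limit
gives $F_u(p^+,q_0)\geq\log k$ for all $u$, which contradicts
$C(p^+,q_0)=0$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:disc}

The proof of Theorem~\ref{the:main} traces the non-computability to a single
cause. Capacity charges nothing for a finite wait, however long, and an
algorithm cannot tell a long wait from an infinite one.

The same obstacle affects threshold tests. Questions~5 and~6 of \cite{BSP}
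ask whether an algorithm can decide, or at least semidecide, that the
capacity lies above a prescribed rate. The opposite inequality is raised
there as well. Here a channel in $\sP_c\times\sQ_c$ is presented by programs
that approximate its entries.

\begin{theorem}
\label{the:threshold}
Let $|\sX|,|\sY|,|\sS|\geq2$, fix the initial state, and let
$0<\theta<\log k$. No Turing machine, given programs for
$(p,q)\in\sP_c\times\sQ_c$, halts exactly when $C(p,q)>\theta$. The same is
true for the condition $C(p,q)<\theta$.
\end{theorem}

\begin{proof}
By \eqref{eq:lambda}, programs for $(p^\pm,q_{\lambda_j})$ can be computed
from $j$. By Lemma~\ref{lem:values},
\[
 C(p^-,q_{\lambda_j})>\theta
 \iff j\notin\sA \iff
 C(p^+,q_{\lambda_j})<\theta.
\]
Running either machine on the corresponding channel, in parallel with a
search for an $i$ with $a(i)=j$, would decide $\sA$.
\end{proof}

The capacities in this proof never equal $\theta$, so it does not matter how
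the machine behaves in the case of equality. Both questions of \cite{BSP}
thus have negative answers.

Like the proof in \cite{BSP}, our reductions use that the parameters are
presented as computable real numbers. If $\lambda$ is given as an exact
fraction, one can simply test whether it vanishes. Non-computability for
exact rational input is known for larger alphabets \cite{EPG}, but our
method does not settle the smallest case.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 3:} For $|\sX|=|\sY|=|\sS|=2$, can an algorithm approximate
the capacity to any requested precision when $p$ and $q$ are given as exact
fractions?
\end{tcolorbox}

\begin{thebibliography}{10}

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}.
Wiley, 1968.

\bibitem{BSP}
H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Shannon meets Turing:
Non-computability and non-approximability of the finite state channel
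capacity,'' \emph{Commun. Inf. Syst.}, vol.~20, 2020. Numbering as in
arXiv:2008.13270.

\bibitem{BSP-ITW}
H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``On the structure of the capacity
formula for general finite state channels with applications,'' in
\emph{Proc. IEEE Inf. Theory Workshop}, Visby, Sweden, Aug. 2019.

\bibitem{BBT}
D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``Proof of Shannon's
transmission theorem for finite-state indecomposable channels,''
\emph{Ann. Math. Statist.}, vol.~29, no.~4, pp.~1209--1220, 1958.

\bibitem{GBSP}
A.~Grigorescu, H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Capacity of
finite state channels with feedback: Algorithmic and optimization theoretic
properties,'' arXiv:2201.11639, 2022.

\bibitem{EPG}
D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the
transmission capability of a communication channel uncomputable,''
\emph{Nature Commun.}, vol.~9, 2018. arXiv:1601.06101.

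\bibitem{PR}
M.~B. Pour-El and J.~I. Richards, \emph{Computability in Analysis and
Physics}. Springer, 1989.

\bibitem{Agarwal}
M.~Agarwal, ``Non-existence of certain kind of finite-letter mutual
information characterization for a class of time-invariant Markoff
channels,'' arXiv:1804.05977, 2018.

\bibitem{Majumdar}
A.~Majumdar, ``Shannon meets G\"odel-Tarski-L\"ob: Undecidability of Shannon
feedback capacity for finite-state channels,'' arXiv:2603.17317, 2026.

\bibitem{Soare}
R.~I. Soare, \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\end{thebibliography}

\end{document}
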